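# The optimal number of elliptic solves for time-periodic parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the block-preconditioned MinRes solvers for multiharmonic parabolic optimal control can be accelerated when the conductivity is variable and the control and observation domains coincide. We consider all methods built from matrix-vector products and exact real solves with nonnegative combinations of the stiffness, conductivity and mass matrices. In the worst case over all positive semidefinite matrix triples with definite sum, the least number of solves for relative energy error $\varepsilon$ is $4\ln(1/\varepsilon)/\ln(2+\sqrt3)$, up to fewer than ten solves. Up to an additive constant, this is half the cost of the known parameter-robust MinRes solver. We also find the optimal number when a Friedrichs constant or bounds on the conductivity are given. For each accuracy, one system is hard for all methods of the class, including adaptive and randomized ones. Its matrices arise from a conforming Galerkin discretization with a specially constructed trial space.

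## 1. Introduction

We study the cost of solving the optimal control problem

$$\min_{y,u}\ \frac12\int_0^T\!\!\int_\Omega (y-y_d)^2\,d\boldsymbol x\,dt+\frac\lambda2\int_0^T\!\!\int_\Omega u^2\,d\boldsymbol x\,dt$$

subject to

$$\sigma\partial_t y-\nabla\cdot(\nu\nabla y)=u,\qquad y|_{\partial\Omega}=0,\qquad y(\cdot,0)=y(\cdot,T).$$

The coefficients $\nu\ge1$ and $\sigma\ge0$ are bounded functions of $\boldsymbol x$, and $\lambda>0$.

A multiharmonic Galerkin discretization gives one real $4\times4$ block system for each frequency. Kollmann and Kolmbauer [7] solve it by MinRes with a block-diagonal preconditioner, at a cost of four scalar elliptic solves per step. Their rate is independent of all parameters except $\lambda$. The related preconditioner of [8, 9], recalled in [7, (12)], is also robust in $\lambda$ and has condition number at most $\sqrt3$. These results hold for every conforming Galerkin space.

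Other ways of arranging the scalar solves are known. Axelsson and Kucherov [1] reduce complex symmetric systems to real definite ones, and Axelsson and Lukáš [2] obtain tight eigenvalue bounds for block preconditioners in time-harmonic control. This raises the question of how many solves are necessary. The classical optimality theorems for Krylov methods [4, 11] count products with one fixed matrix. Here every solve may use a different matrix, and its right-hand side may mix the four components of the unknown. Moreover, for variable $\sigma$ the three underlying matrices cannot in general be diagonalized simultaneously. We know of no published lower bound for this situation.

We prove that the optimal worst-case number $m(\varepsilon)$ of solves, in the class of methods defined in Subsection 2.3, satisfies

$$\mu(\varepsilon)\le m(\varepsilon)<\mu(\varepsilon)+10,\qquad \mu(\varepsilon)=\frac{4\ln(1/\varepsilon)}{\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}. \tag{1}$$

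The worst case is taken over all right-hand sides and all matrices satisfying the available a priori inequalities. If only semidefiniteness is known, then $\kappa=3$. Friedrichs' inequality, on which [7] rests, or bounds on $\sigma$, as in [7, Remark 5], give explicit values $\kappa\in(2,3)$.

For the upper bound we rotate the four components so that the system becomes two-cyclic. We then combine the splitting into symmetric and skew parts [15] with Reid's reduction [14]. The lower bound is the main contribution. Counting polynomial degrees gives only $\mu/2$, even for a fixed preconditioner. We therefore follow the determinant of the $4\times4$ Gram matrix of the error, and control its decay by a convexity argument on the manifold of positive definite matrices.

Several ingredients are borrowed. The hard system uses the noncommuting shifts of dilation theory [13]. Tracking subspaces that are invariant under deletion of a letter is related to Nisan's method [12]. The half-angle identity and the self-consistency equation in Subsection 4.2 correspond to the Eyre–Milton scheme and Bruggeman's equation in the theory of composites; see [10].

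Section 2 defines the systems and the methods. Sections 3 and 4 prove the two bounds in (1). Section 5 realizes the hard systems by Galerkin matrices, and Section 6 states what remains open.

## 2. The model problem

### 2.1. Frequency domain equations

Fix a mode $k\ge1$ and let $\omega=2\pi/T$. Let $K$, $N$ and $M$ be the Galerkin matrices of $(\nu\nabla\cdot,\nabla\cdot)$, $k\omega(\sigma\cdot,\cdot)$ and $(\cdot,\cdot)$, and put $L=\lambda^{-1/2}M$. Scale the matrix [7, (10)] on both sides by $\operatorname{diag}(\lambda^{-1/4},\lambda^{-1/4},\lambda^{1/4},\lambda^{1/4})$. The optimality system becomes

$$\mathcal Ax=f,\qquad \mathcal A=\Gamma(e_1)\otimes K+\Gamma(e_2)\otimes N+\Gamma(e_3)\otimes L,$$

where $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$ and

$$\Gamma(v)=\begin{pmatrix}v_3&0&v_1&-v_2\\0&v_3&v_2&v_1\\v_1&v_2&-v_3&0\\-v_2&v_1&0&-v_3\end{pmatrix}.$$

Direct multiplication gives $\Gamma(v)^2=|v|^2I$, and hence

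$$\Gamma(v)\Gamma(w)+\Gamma(w)\Gamma(v)=2(v\cdot w)I. \tag{2}$$

Throughout, $4\times4$ matrices act on the component index of $x=(x_1,\dots,x_4)$, and spatial operators act on each component. The two actions commute.

### 2.2. A priori information

We use the normal form

$$\mathcal A=\sum_{i=1}^3\Gamma(a_i)\otimes A_i,\qquad A_i=A_i^T\ge0,\qquad D:=A_1+A_2+A_3>0. \tag{3}$$

Here the $a_i\in\mathbb R^3$ are unit vectors with nonnegative entries such that

$$a_1\cdot a_2=a_1\cdot a_3=0,\qquad a_2\cdot a_3=\cos\varphi,\qquad 0<\varphi\le\pi/2 .$$

For fixed $a_1,a_2,a_3$, an *instance* consists of matrices as in (3), of any size, and a right-hand side $f$. Three cases are of interest.

**(U) No further information.** Take $a_i=e_i$ and $(A_1,A_2,A_3)=(K,N,L)$. Then $\varphi=\pi/2$.

**(F) Friedrichs' inequality $M\le C_FK$.** Let $\tan\varphi=C_F/\sqrt\lambda$. Take $a_1=e_2$, $a_2=e_1$, $a_3=(\cos\varphi,0,\sin\varphi)$ and

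$$A_1=N,\qquad A_2=K-M/C_F,\qquad A_3=L/\sin\varphi .$$

**(S) Bounds $\sigma_-\le\sigma\le\sigma_+$, with $0\le\sigma_-<\sigma_+$.** Let $\tan\chi_\pm=k\omega\sqrt\lambda\,\sigma_\pm$ and $\varphi=\chi_+-\chi_-$. Take $a_1=e_1$, $a_2=(0,\sin\chi_-,\cos\chi_-)$, $a_3=(0,\sin\chi_+,\cos\chi_+)$ and

$$A_1=K,\qquad A_2=\frac{L\sin\chi_+-N\cos\chi_+}{\sin\varphi},\qquad A_3=\frac{N\cos\chi_--L\sin\chi_-}{\sin\varphi}.$$

Errors are measured in the norm $\|x\|_D^2=\sum_{j}x_j^TDx_j$. In each case $K$, $N$ and $L$ are nonnegative combinations of the $A_i$, and $D\le K+N+L\le\sqrt3\,D$. After our scaling, the preconditioner [7, (12)] is $I_4\otimes(K+N+L)$, so its norm is uniformly equivalent to ours.

### 2.3. Methods based on real solves

Write $A_\alpha=\sum_i\alpha_iA_i$. For a subspace $W$ of spatial vectors, put

$$F(W)=\operatorname{span}\{f_1,\dots,f_4\}+A_1W+A_2W+A_3W .$$

This is the space of load vectors that can be formed once $W$ has been computed.

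A *chain of length $m$* is a sequence $\{0\}=W_0\subset\dots\subset W_m$ with

$$W_j=W_{j-1}+\mathbb R\,A_{\alpha}^{-1}g,\qquad g\in F(W_{j-1}),\quad \alpha\in[0,\infty)^3,\quad A_\alpha>0 .$$

Both $g$ and $\alpha$ may change with $j$. A *method with $m$ solves* builds such a chain and returns an element of $W_m^4$. The rule for choosing $g$, $\alpha$ and the output is unrestricted. It may be random, and it may use complete knowledge of the instance.

The class contains the MinRes solvers above, with exact diagonal blocks and zero initial guess. It also contains block-triangular preconditioning, splitting iterations, and nested or flexible Krylov methods, whenever they are built from these products and solves.

For $0<\varepsilon<1$, let $m(\varepsilon)$ be the least $m$ such that every instance has a chain of length $m$ with $\operatorname{dist}_D(x,W_m^4)\le\varepsilon\|x\|_D$.

## 3. Preconditioning

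### 3.1. A rotation of the equations

Define $\theta\in(0,\pi/2)$ by $\tan\theta=1/\cos(\varphi/2)$, and set

$$\kappa=\frac1{\cos^2\theta}=1+\frac{2}{1+\cos\varphi},\qquad \rho=\tan\frac\theta2=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/2}. \tag{4}$$

Then $2<\kappa\le3$, and the number $\mu=\mu(\varepsilon)$ in (1) satisfies $\rho^{\mu/2}=\varepsilon$. Put

$$z=\cos\theta\,a_1+\sin\theta\,\frac{a_2+a_3}{2\cos(\varphi/2)},\qquad q_1=\cos^2\theta,\qquad q_2=q_3=\tfrac12\sin^2\theta .$$

The unit vector $z$ has positive entries, because the $a_i$ are nonnegative and linearly independent. We have $\sum q_i=1$, $z\cdot a_i=\cos\theta$ and $\sum q_ia_i=\cos\theta\,z$. Therefore $a_i=\cos\theta\,z+\sin\theta\,b_i$, with unit vectors $b_i\perp z$ and $\sum q_ib_i=0$.

By (2), the matrices $J_i=\Gamma(z)\Gamma(b_i)$ are skew and orthogonal, and

$$\Gamma(z)\mathcal A=\sum_i(\cos\theta\,I+\sin\theta\,J_i)\otimes A_i,\qquad \sum_iq_iJ_i=0. \tag{5}$$

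The symmetric part of this operator is $\cos\theta\,I_4\otimes D$. In particular, $\mathcal A$ is invertible.

### 3.2. The reduced system

**Lemma 1** (Two-cyclic form). *Let $\hat D=I_2\otimes D$. There are orthogonal matrices $O\in\mathbb R^{4\times4}$ and $R_i\in\mathbb R^{2\times2}$, depending only on $a_1,a_2,a_3$, such that*

$$\frac1{\cos\theta}\,O^T\Gamma(z)\mathcal A\,O=\begin{pmatrix}\hat D&-B^T\\B&\hat D\end{pmatrix},\qquad B=\tan\theta\sum_iR_i\otimes A_i .$$

*The Schur complement $S=\hat D+B^T\hat D^{-1}B$ satisfies $\hat D\le S\le\kappa\hat D$.*

*Proof.* Let $b,b'$ be an orthonormal basis of $z^\perp$. The skew orthogonal matrices $J=\Gamma(z)\Gamma(b)$ and $J'=\Gamma(z)\Gamma(b')$ anticommute. Hence $O=(e,\,J'Je,\,Je,\,J'e)$ is orthogonal for any unit vector $e\in\mathbb R^4$.

Each $J_i$ is a combination of $J$ and $J'$, so it maps the span of the first two columns onto the span of the last two. With (5), this gives the block form. Explicitly, $R_i$ is the rotation through the angle of $b_i$ in the basis $b,b'$.

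By the Cauchy–Schwarz inequality,

$$|v^TBw|\le\tan\theta\sum_i\|v\|_{I_2\otimes A_i}\|w\|_{I_2\otimes A_i}\le\tan\theta\,\|v\|_{\hat D}\|w\|_{\hat D}.$$

Thus $S\le(1+\tan^2\theta)\hat D=\kappa\hat D$. □

In case (U), $B$ can be taken as the real form of $\sqrt2\,(K+\zeta N+\zeta^2L)$, where $\zeta=e^{2\pi\mathrm i/3}$.

**Proposition 1** (Upper bound). *For every instance, fewer than $\mu(\varepsilon)+10$ solves with the single matrix $D$ suffice for relative error $\varepsilon$.*

*Proof.* Write $O^Tx=(v,w)$, and let $(g,g')$ be the transformed right-hand side. Then

$$Sv=g+B^T\hat D^{-1}g',\qquad w=\hat D^{-1}(g'-Bv).$$

Apply conjugate gradients to the first equation, with preconditioner $\hat D$ and initial guess zero. Forming $\hat D^{-1}g'$ takes two solves. Each step takes two solves for preconditioning and two for $\hat D^{-1}Bd$, where $d$ is the search direction. The latter vectors also update $w_j=\hat D^{-1}(g'-Bv_j)$. Thus $\tilde x=O(v_j,w_j)$ costs $4j+2$ solves.

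Since $w-w_j=-\hat D^{-1}B(v-v_j)$, the standard estimate for conjugate gradients [6] gives

$$\|x-\tilde x\|_D=\|v-v_j\|_S\le2\rho^{2j}\|v\|_S\le2\sqrt\kappa\,\rho^{2j}\|x\|_D\le\rho^{2j-2}\|x\|_D .$$

The last step uses $2\sqrt\kappa\,\rho^2\le2\sqrt3\,(2-\sqrt3)<1$. Take $j=\lceil\mu/4\rceil+1$. □

## 4. The lower bound

For a symmetric $4\times4$ matrix $G$, put

$$\Phi(G)=\sum_iq_iJ_iGJ_i^T .$$

We first bound the speed at which rank-one updates can descend inside the cone $G\ge\rho^2\Phi(G)$. We then construct a system whose error Gram matrices stay in that cone.

### 4.1. An abstract estimate for rank-one updates

We use standard facts about the positive definite matrices with the Riemannian metric $\operatorname{tr}(G^{-1}XG^{-1}Y)$; see [3, Chapter 6] and [5]. This manifold is complete and simply connected, has nonpositive curvature, and congruences are isometries. Its geodesics are $s\mapsto G^{1/2}e^{sX}G^{1/2}$. The fields $\tau\mapsto e^{\tau Y/2}Xe^{\tau Y/2}$ are parallel along $e^{\tau Y}$. If $d$ denotes the distance, the gradient of $\frac12d(\cdot,\tilde G)^2$ at $G$ is

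$$-G^{1/2}\log\big(G^{-1/2}\tilde GG^{-1/2}\big)G^{1/2}. \tag{6}$$

For two geodesics $\gamma_0,\gamma_1$,

$$\frac{d^2}{ds^2}\,\tfrac12d(\gamma_0(s),\gamma_1(s))^2\ge|\gamma_1'(s)-\mathcal T\gamma_0'(s)|^2, \tag{7}$$

where $\mathcal T$ is parallel transport along the connecting geodesic. Indeed, parametrize that geodesic on $[0,1]$ and let $X$ be its variation field. The second variation of its energy is $\int_0^1|\nabla_\tau X|^2d\tau$ plus a nonnegative curvature term. The boundary terms vanish because $\gamma_0,\gamma_1$ are geodesics. The Cauchy–Schwarz inequality then gives (7).

**Lemma 2** (Determinant estimate). *Let $G_0>0$ and $G_1,\dots,G_m\ge0$. Suppose that, for $1\le j\le m$, the difference $G_{j-1}-G_j$ is positive semidefinite of rank at most one, and $G_j\ge\rho^2\Phi(G_j)$. Then*

$$\operatorname{tr}G_m\ge c^2\rho^m\operatorname{tr}G_0 .$$

*The constant $c>0$ depends only on $G_0$ and $a_1,a_2,a_3$. If $G_0$ is a multiple of $I$, then $c=1$.*

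*Proof.* All $G_j$ are definite. To see this, let $G_{j-1}>0$, so that $G_j$ has rank at least three. If $G_jv=0$ with $v\ne0$, the cone condition gives $G_jJ_1^Tv=0$. Since $J_1^Tv\perp v$, this is impossible.

Put $\Lambda=\ln\rho^{-2}$ and

$$\Psi(G)=\sum_iq_i\psi_i(G),\qquad\psi_i(G)=\tfrac14\,d(G,J_iGJ_i^T)^2 .$$

Fix $j$ and let $\delta=\ln(\det G_{j-1}/\det G_j)\ge0$. For a suitable unit vector $w$, the geodesic

$$\gamma(s)=G_j^{1/2}e^{sww^T}G_j^{1/2}$$

satisfies $\gamma(\delta)=G_{j-1}$. At every point its velocity is positive semidefinite, of rank one and of length one.

*First derivative.* The map $G\mapsto J_iGJ_i^T$ is an isometric involution. Hence the two arguments of the distance contribute equally to the derivative of $\psi_i$. Let $H_i=G_j^{-1/2}J_iG_jJ_i^TG_j^{-1/2}$. By (6), Jensen's inequality and the cone condition,

$$(\Psi\circ\gamma)'(0)=-\sum_iq_i\,w^T(\log H_i)w\ge-\ln\sum_iq_i\,w^TH_iw\ge-\Lambda .$$

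*Second derivative.* Fix $s$ and $J=J_i$. The involution exchanges $\gamma(s)$ and $J\gamma(s)J^T$, so it fixes their midpoint $G_*$. Thus $G_*$ commutes with $J$. After the congruence with $G_*^{-1/2}$, we may assume that $\gamma(s)=e^Y$ and $JYJ^T=-Y$.

The velocities of $\gamma$ and $J\gamma J^T$ are then

$$e^{Y/2}vv^Te^{Y/2}\quad\text{and}\quad e^{-Y/2}(Jv)(Jv)^Te^{-Y/2}$$

for some unit vector $v$. Transported to the midpoint, they become $vv^T$ and $(Jv)(Jv)^T$. These two matrices are orthonormal, because $Jv\perp v$. The right-hand side of (7) therefore equals $2$, and $(\psi_i\circ\gamma)''(s)\ge1$.

*Summation.* Taylor's formula and $(\delta-2\Lambda)^2\ge0$ now give

$$\Psi(G_{j-1})-\Psi(G_j)\ge-\Lambda\delta+\tfrac12\delta^2\ge\Lambda(\delta-2\Lambda).$$

Summing over $j$ and using $\Psi\ge0$, we obtain

$$\det G_m\ge e^{-\Psi(G_0)/\Lambda}\rho^{4m}\det G_0 .$$

The claim follows from $\operatorname{tr}G_m\ge4(\det G_m)^{1/4}$. If $G_0$ is a multiple of $I$, then $\Psi(G_0)=0$ and $\operatorname{tr}G_0=4(\det G_0)^{1/4}$. □

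### 4.2. A hard system

Let $r\in\{2,4\}$. Let $\mathcal H$ be the real Hilbert space of square-summable $\mathbb R^r$-valued functions on the finite words in two letters. Prefixing a letter defines two isometries $V_1,V_2$ with orthogonal ranges. The operator $P_0=I-V_1V_1^*-V_2V_2^*$ projects onto the $r$-dimensional space $E$ of functions supported on the empty word.

Choose an orthogonal $3\times3$ matrix with first column $(\sqrt{q_i})_i$, and write its rows as $\sqrt{q_i}\,(1,\xi_{i1},\xi_{i2})$. Put $C_i=\xi_{i1}V_1+\xi_{i2}V_2$. Orthonormality of the columns and rows gives

$$\sum_iq_iC_i=0,\qquad\sum_iq_iC_iC_i^*=I-P_0,\qquad q_jC_i^*C_j=(\delta_{ij}-q_j)I. \tag{8}$$

Define

$$A_i=\frac{q_i}2\big[(I+C_i)(I+C_i^*)+P_0\big]. \tag{9}$$

These operators are positive semidefinite, and $D=I$ by (8). Let $f_1,\dots,f_r$ be an orthonormal basis of $E$, and let $f_3=f_4=0$ if $r=2$. The definitions of Section 2 apply to this infinite system without change.

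**Lemma 3** (The solution). *Let $x^0=\Gamma(z)f/\cos^2(\theta/2)$. The operator $Z=\sum_jq_jJ_j\otimes C_j$ is an isometry. The solution of $\mathcal Ax=f$ is $x=(I+\rho Z)^{-1}x^0$, and*

$$P_0x=x^0,\qquad C_i^*x=-\rho J_ix. \tag{10}$$

*Proof.* By (8) and (5), $C_i^*Z=J_i$. Hence $Z^*Z=\sum q_iJ_i^TJ_i=I$. Define $x$ by the stated formula. Then $x=x^0-\rho Zx$, which gives (10).

Since $\rho=\tan(\theta/2)$ and $J_i^2=-I$,

$$(\cos\theta\,I+\sin\theta\,J_i)(I-\rho J_i)=I+\rho J_i .$$

Substituting (9) and (10) into (5), we find

$$\Gamma(z)\mathcal Ax=\frac12\sum_iq_i(I+\rho J_i)(I+C_i)x+\frac{\cos\theta}2x^0=\frac12(I+\rho Z)x+\frac{\cos\theta}2x^0=\Gamma(z)f. \qquad\square$$

For a finite-dimensional subspace $W\subset\mathcal H$, put

$$W^+=E\oplus V_1W\oplus V_2W=\{g:\ C_i^*g\in W\text{ for all }i\}.$$

Then $\dim W^+=r+2\dim W$. The next lemma describes the effect of solves with arbitrary, changing coefficients.

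**Lemma 4** (Invariance). *Every member $W$ of a chain for (9) satisfies $C_i^*W\subset W$ for all $i$, and $F(W)=W^+$, provided that all solves use strictly positive $\alpha$.*

*Proof.* Both assertions hold for $\{0\}$. Note also that the first assertion alone implies $W\subset W^+$ and $F(W)\subset W^+$.

Suppose that both hold for $W$, and let $u=A_\alpha^{-1}g$ with $g\in W^+$. By the intermediate value theorem there is $\tau>0$ such that

$$\sum_iq_ic_i=0,\qquad c_i=\frac{\tau-\alpha_i}{\tau+\alpha_i}\in(-1,1).$$

Put $Y=\sum_jq_jc_jC_j$. By (8), $C_i^*Y=c_iI$ and $\|Y\|^2=\sum q_ic_i^2<1$. Hence $U=(I-Y)^{-1}W^+$ has the same dimension as $W^+$.

For $v\in U$, applying $C_i^*$ to $v-Yv\in W^+$ gives

$$C_i^*v-c_iv\in W. \tag{11}$$

Inserting this into (9), we obtain

$$A_iv\equiv\frac{q_i}2(1+c_i)(I+C_i)v\pmod{W^+}. \tag{12}$$

Since $\alpha_i(1+c_i)=\tau(1-c_i)$, it follows that

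$$A_\alpha v\equiv\frac\tau2\sum_iq_i(1-c_i)(I+C_i)v=\frac\tau2(I-Y)v\equiv0\pmod{W^+}.$$

Thus $A_\alpha$ maps $U$ injectively into $W^+$. The dimensions agree, so the map is onto, and $u\in U$.

By (11), $\tilde W=W+\mathbb Ru$ is invariant under every $C_i^*$. By (12), $F(\tilde W)$ contains each $(I+C_i)u$. It therefore contains their weighted mean $u$, and hence each $C_iu$. These vectors and $W^+$ span $\tilde W^+$, so $F(\tilde W)=\tilde W^+$. □

**Lemma 5** (Error estimate). *Every chain as in Lemma 4 satisfies*

$$\operatorname{dist}(x,W_m^4)\ge c_r\,\rho^{m/2}\|x\|,$$

*where $c_4=1$, and $c_2>0$ depends only on $a_1,a_2,a_3$.*

*Proof.* For $y\in\mathcal H^4$, let $\mathcal G(y)$ be the Gram matrix of its four components. By (8),

$$\mathcal G(y)=\mathcal G(P_0y)+\sum_iq_i\,\mathcal G(C_i^*y). \tag{13}$$

Let $Q_j$ be the orthogonal projector onto $W_j^\perp$, and put $G_j=\mathcal G(Q_jx)$. Then $\operatorname{tr}G_j=\operatorname{dist}(x,W_j^4)^2$, and $G_{j-1}-G_j$ is positive semidefinite of rank at most one.

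Lemma 4 gives $Q_jC_i^*Q_j=Q_jC_i^*$. By (13) and (10),

$$G_j\ge\sum_iq_i\,\mathcal G(C_i^*Q_jx)\ge\sum_iq_i\,\mathcal G(Q_jC_i^*x)=\rho^2\Phi(G_j).$$

To apply Lemma 2, it remains to examine $G_0$. It satisfies

$$G_0=\mathcal G(x^0)+\rho^2\Phi(G_0). \tag{14}$$

This equation has a unique solution, since $\Phi$ does not increase the spectral norm. For $r=4$, $\mathcal G(x^0)$ is a multiple of $I$, and hence so is $G_0$.

For $r=2$, the kernel of $\mathcal G(x^0)$ is the two-dimensional $(-1)$-eigenspace $\Pi$ of the reflection $\Gamma(z)\Gamma(e_3)\Gamma(z)$. Suppose that $G_0v=0$ with $v\neq0$. By (14), $\ker G_0\subset\Pi$ and $J_1v\in\ker G_0$. Thus $\Pi=\operatorname{span}\{v,J_1v\}$, so $J_1$ commutes with the reflection.

Since $J_1$ anticommutes with $\Gamma(z)$, it then anticommutes with $\Gamma(e_3)\Gamma(z)$. This forces that matrix to have trace zero. By (2), however, its trace is $4z_3>0$. Therefore $G_0>0$. □

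### 4.3. Reduction to finite dimension

A method with arbitrary coefficients might amplify a small truncation error by cancellation. The identity $F(W)=W^+$ excludes this, because it shows that $F(W)$ already has the largest possible dimension.

**Proposition 2** (One hard instance). *Let $r\in\{2,4\}$ and $\varepsilon<c_r\rho^{m/2}$, with $c_r$ from Lemma 5. There is a finite instance with positive definite $A_1,A_2,A_3$ in which every chain of length $m$ has relative error greater than $\varepsilon$. If $r=2$, its right-hand side has the form $(f_1,f_2,0,0)$.*

*Proof.* For $0<\eta<1$, put $A_i^\eta=(1-\eta)A_i+\eta q_iI$, with $A_i$ from (9). These operators have sum $I$ and the same linear span as the $A_i$. Every nonzero nonnegative combination of them is a strictly positive combination of the $A_i$. Hence Lemmas 4 and 5 apply to all their chains.

The corresponding solution $x^\eta$ tends to $x$ as $\eta\to0$. Fix $\eta$ so small that

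$$\operatorname{dist}(x^\eta,W_j^4)>\varepsilon\|x^\eta\| \tag{15}$$

for all chains of length $j\le m$.

Let $P_\ell$ project onto the words of length at most $\ell$. On its range consider $A_i^{(\ell)}=P_\ell A_i^\eta P_\ell$, with right-hand side $f$. These matrices have sum $I$ and satisfy $A_i^{(\ell)}\ge\eta q_iI$. By the coercivity in (5) and Céa's lemma, the solutions $x^{(\ell)}$ tend to $x^\eta$.

Suppose that for every $\ell$ some chain $(W_j^{(\ell)})$ of length $m$ has relative error at most $\varepsilon$. Delete the steps that add nothing, and pass to a subsequence with a common remaining length. Then $\dim W_j^{(\ell)}=j$. We claim that, along a further subsequence,

$$W_j^{(\ell)}\to W_j,\qquad F^{(\ell)}(W_j^{(\ell)})\to W_j^+$$

for a chain $(W_j)$ of the operators $A_i^\eta$. Here subspaces converge if their orthogonal projectors converge in norm. The claim contradicts (15), so it completes the proof.

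The claim is trivial for $j=0$. Assume it for $j-1$, and choose a unit vector $u^{(\ell)}\in W_j^{(\ell)}$ orthogonal to $W_{j-1}^{(\ell)}$. Normalize the coefficients $\alpha^{(\ell)}$ of the $j$-th solve to have sum one. The vectors

$$g^{(\ell)}=A^{(\ell)}_{\alpha^{(\ell)}}u^{(\ell)}\in F^{(\ell)}(W_{j-1}^{(\ell)})$$

are bounded. Along a subsequence, $\alpha^{(\ell)}\to\alpha$ and $g^{(\ell)}\to g\in W_{j-1}^+=F(W_{j-1})$.

The matrices $A^{(\ell)}_{\alpha^{(\ell)}}$ have uniformly bounded inverses and converge strongly to $A_\alpha^\eta$. Therefore $u^{(\ell)}\to u=(A_\alpha^\eta)^{-1}g$. This is a unit vector orthogonal to $W_{j-1}$, so $W_j^{(\ell)}\to W_j:=W_{j-1}+\mathbb Ru$.

In any instance, a solve enlarges $F$ by at most two dimensions, because one nontrivial combination of the three new products is already present. Thus

$$\dim F^{(\ell)}(W_j^{(\ell)})\le r+2j=\dim W_j^+ .$$

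On the other hand, every vector of $W_j^+=F(W_j)$ is a limit of vectors from $F^{(\ell)}(W_j^{(\ell)})$. Applying this to a basis proves that $F^{(\ell)}(W_j^{(\ell)})\to W_j^+$. □

### 4.4. Optimal number of solves and the MinRes rate

**Theorem 1** (Optimal solver). *Consider the instances (3), in particular the cases (U), (F) and (S), and the methods of Subsection 2.3. With $\kappa$ from (4) and $\mu$ from (1),*

$$\mu(\varepsilon)\le m(\varepsilon)<\mu(\varepsilon)+10\qquad(0<\varepsilon<1).$$

*If only right-hand sides $(f_1,f_2,0,0)$ are admitted, the optimal number is $\mu(\varepsilon)+O(1)$, with a constant depending only on $a_1,a_2,a_3$.*

*Proof.* Proposition 1 gives the upper bound. If $m$ solves suffice for all instances, Proposition 2 with $r=4$ gives $\rho^{m/2}\le\varepsilon$, that is, $m\ge\mu(\varepsilon)$. For the restricted right-hand sides, take $r=2$. □

The second statement covers the right-hand sides that come from a desired state $y_d$.

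**Theorem 2** (Cost of MinRes). *In case (U), MinRes with the preconditioner [7, (12)], zero initial guess and four solves per step needs $2\mu(\varepsilon)+O(1)$ solves in the worst case.*

*Proof.* The preconditioned matrix has condition number at most $\sqrt3$ [8]. By the MinRes estimate [6], the relative error after $j$ steps is at most $2\sqrt3\,\rho^{2\lfloor j/2\rfloor}$. This gives the upper bound.

For the lower bound, use the finite instances from the proof of Proposition 2 with $r=4$. The preconditioner is the identity, and each product increases word length by at most one. Hence the $j$-th iterate is supported on words of length less than $j$.

By Lemma 3, $x=\sum_{l\ge0}(-\rho Z)^lx^0$, and the $l$-th term is supported on words of length $l$. So $\|x-P_{j-1}x\|=\rho^j\|x\|$. The finite solutions approximate $x$ arbitrarily well. Worst-case relative error $\varepsilon$ therefore requires $\rho^j\le\varepsilon$, that is, $4j\ge2\mu(\varepsilon)$. □

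**Remark 1** (Dependence on $\lambda$). In case (F), $\cos\varphi=(1+C_F^2/\lambda)^{-1/2}$. Evaluating (1) gives the following asymptotic costs. The last column is also case (U).

| $C_F/\sqrt\lambda$ | $\to0$ | $1$ | $10$ | $\to\infty$ |
|---|---|---|---|---|
| $\kappa$ | 2 | 2.17 | 2.82 | 3 |
| solves per decimal digit | 5.22 | 5.57 | 6.71 | 6.99 |

**Remark 2** (Subdomains and constraints). The matrix $M$ may be singular. Cases (U) and (F) therefore include a common control and observation subdomain, as in [7, Remark 2]. The classes with different domains or control constraints in [7, Subsections 4.1 and 4.3] contain our system as a special case. They inherit the lower bound, but we do not claim that it is sharp for them.

## 5. Realization by Galerkin matrices

The analysis in [7] applies to every conforming Galerkin space. The hard instances lie within that setting.

**Proposition 3** (Realization). *Fix $\lambda,k\omega>0$ and one of the cases (U), (F), (S). Let $A_1,A_2,A_3$ be positive definite. Then the corresponding $K,N,M$ are the Galerkin matrices for a basis of a subspace of $H_0^1(\Omega)$, where $\Omega$ is a rectangle, $\nu=1$, and $\sigma$ is constant on each half of $\Omega$. In case (F), Friedrichs' inequality holds on $H_0^1(\Omega)$ with the given $C_F$. In case (S), $\sigma$ takes the values $\sigma_\pm$.*

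*Proof.* The matrices $K,N,M$ are positive definite. We may assume that

$$K-M/C_F,\qquad N-k\omega\sigma_-M,\qquad k\omega\sigma_+M-N$$

are positive definite too. For the prescribed constants this follows from $A_i>0$. For the others, take $\sigma_-=0$ and choose $\sigma_+$ or $C_F$ large. Define the positive definite matrices

$$M_+=\frac{N-k\omega\sigma_-M}{k\omega(\sigma_+-\sigma_-)},\qquad M_-=M-M_+,\qquad K_0=\tfrac12(K-M/C_F).$$

For each sign, write $M_\pm=XX^T$ and $K_0=X\operatorname{diag}(d_j)X^T$ with $d_j>0$. On the half-line $\pm s>0$, choose $L_2$-normalized hat functions $h_j$ with disjoint supports and half-widths $\sqrt{3/d_j}$. Then $\|h_j'\|^2=d_j$. The components of $v_\pm=Xh$ thus have Gram matrix $M_\pm$, and their derivatives have Gram matrix $K_0$.

Let $\Omega=(0,\pi\sqrt{C_F})\times(-R,R)$, with coordinates $(s_1,s_2)$ and with $R$ so large that all supports fit. Its width guarantees Friedrichs' inequality with constant $C_F$. Put $\sigma=\sigma_\pm$ for $\pm s_2>0$, and let $\phi$ be the $L_2$-normalized multiple of $\sin(s_1/\sqrt{C_F})$.

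Take the components of $\phi(s_1)(v_++v_-)(s_2)$ as basis functions. Their mass, stiffness and conductivity matrices are

$$M_++M_-=M,\qquad M/C_F+2K_0=K,\qquad k\omega(\sigma_+M_++\sigma_-M_-)=N. \qquad\square$$

Since $M>0$, every right-hand side $(f_1,f_2,0,0)$ comes from a desired state with Fourier coefficients in this space. The lower bound $\mu(\varepsilon)-O(1)$ therefore holds for conforming discretizations of the control problem itself.

## 6. Conclusion and Outlook

**Summary and conclusion.** For coinciding control and observation domains, the worst-case number of real elliptic solves is determined up to an additive constant. Without further a priori information, half of the solves of the robust MinRes method can be saved, and asymptotically no more. One fixed matrix suffices to attain the optimum. Changing the combinations, nesting iterations or randomizing cannot improve the leading term within our class.

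**Outlook.** The upper bound holds for every conforming finite element space, whereas the lower bound uses specially constructed spaces. We have not proved that the full nodal spaces on quasi-uniform meshes are equally hard. Complex or indefinite solves, and methods that operate inside the blocks, such as all-at-once multigrid, lie outside the class considered here. We have also not determined the optimal constants for the three extensions treated in [7].
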